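# On the sharp modulus of stability of the λ-medial axis

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G05, 62G20

**Keywords:** Set estimation; λ-medial axis; Hausdorff distance; Hölder stability; Devroye–Wise estimator

**Abstract.** Cuevas, Llop and Pateiro-López proved that the λ-medial axis of a planar set is stable under small Hausdorff perturbations of the set and its boundary, provided that a continuity condition and a density condition hold. We give a quantitative theorem which needs neither condition and applies to every compact set in $\mathbb R^d$, $d\ge2$, that is the closure of its interior. For almost every λ, a perturbation of size ε moves the λ-medial axis by $O(\epsilon^{1/2})$ if $d=2$, and by $O(\epsilon^{1/d}\log^\beta(1/\epsilon))$, for any $\beta>1/d$, if $d\ge3$. The exponent $1/d$ is optimal in every dimension. For $d\ge3$ a logarithmic factor is unavoidable, and an integral test characterizes the moduli that are valid for every set and almost every λ. Under a two-sided thickness condition on the support of a uniform sample, we deduce the estimation rate $n^{-1/d^2}$, up to logarithms, for almost every λ. A local minimax lower bound has the same exponent.

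## 1. Introduction

*The problem and its background.*

The medial axis of a set $C$ consists of the points of $C$ with more than one nearest boundary point. It is a standard summary of shape, but a tiny change in $C$ can alter it completely. Chazal and Lieutier [5] proposed to keep only those points whose nearest boundary points do not fit in a ball of radius smaller than λ. The resulting set is the λ-medial axis, $M_\lambda(C)$.

The main theorem of Cuevas, Llop and Pateiro-López [6, Th. 1] concerns sets in the plane. It states that $M_\lambda(C_n)\to M_\lambda(C)$ in the Hausdorff metric whenever $C_n\to C$ and $\partial C_n\to\partial C$. It assumes that $\lambda'\mapsto M_{\lambda'}(C)$ is continuous at λ, and that the points with exactly two projections are dense in $M_\lambda(C)$. This gives the consistency of plug-in estimators, with no rate.

The closest other results are the following. In any dimension, Chazal and Lieutier obtained a one-sided estimate involving a change of λ [5, Th. 3], and convergence under the continuity assumption alone [5, Th. 5]. Their estimate gives an error of order $\sqrt\epsilon$, for perturbations of size ε, if $\lambda'\mapsto M_{\lambda'}(C)$ is assumed to be Lipschitz; see also the survey [2]. Lieutier and Wintraecken [13, Section 5] point out that in general the modulus of continuity can be arbitrarily large. They prove ½-Hölder stability for a modified object, in which the complement of the set is first dilated, under a non-vanishing condition on the gradient of the distance function. For the whole medial axis, there are rates under regularity conditions on the set [1], and under smooth ambient deformations [11].

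*Contributions and outline.*

We keep the original λ-medial axis and arbitrary perturbations, and we make no smoothness, reach or continuity assumption. Our point is that poor stability can occur only at few values of λ, and that "few" can be quantified exactly.

In Section 2.1 we show that a perturbation of size ε moves $M_\lambda(C)$ by at most η for all $\lambda\ge\lambda_0>0$ outside a set of length $O(\epsilon/\eta^d)$. This set does not depend on the perturbation (Theorem 1). We deduce the moduli stated in the abstract for almost every λ, and a bound on the Hausdorff dimension of the values at which a given Hölder exponent fails (Theorem 2).

In Section 2.2 we prove that the exponent $1/d$ is optimal for all $d\ge2$. For $d\ge3$, a single set shows that the length bound, the integral test and the dimension bound are all sharp (Theorem 3). Section 2.3 deals with estimation, and Section 3 with the choice of λ.

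*Notation and definitions.*

Throughout, $d\ge2$, and $C$, $D$ are non-empty compact subsets of $\mathbb R^d$ which are *regular*, that is, equal to the closure of their interiors. We write $B(x,s)$ for a closed ball, $B(C,s)$ for a closed parallel set, vol for Lebesgue measure and $d_H$ for the Hausdorff distance. By convention $d_H(\emptyset,\emptyset)=0$, and $d_H(\emptyset,S)=\infty$ if $S\neq\emptyset$. The letters $c,c'$ denote positive constants depending only on $d$, which may change from line to line.

Let $r_C(x)$ be the distance from $x$ to $\mathbb R^d\setminus\operatorname{int}C$, and let $\Gamma_C(x)$ be the set of points where it is attained. Let $F_C(x)$ be the radius of the smallest ball containing $\Gamma_C(x)$. Then $F_C$ is upper semicontinuous, $F_C\le r_C$, and
$$M_\lambda(C)=\{x:F_C(x)\ge\lambda\},\qquad\lambda>0 .$$
As in [6], we compare both the sets and their boundaries:
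$$\rho(C,D)=d_H(C,D)+d_H(\partial C,\partial D).$$
The triangle inequality gives $\|r_C-r_D\|_\infty\le\rho(C,D)$; see [6, eq. (7)]. The *modulus of stability* is
$$\omega_C(\lambda,\epsilon)=\sup\{d_H(M_\lambda(C),M_\lambda(D)):\rho(C,D)\le\epsilon\}.$$
A *gauge* is a nondecreasing function $\psi:(0,1]\to(0,\infty)$. It represents the input accuracy $\psi(\eta)$ that we require in order to obtain output accuracy η.

## 2. Quantitative stability of the λ-medial axis: Optimality and applications

### 2.1. Stability for most values of λ

We need two auxiliary lemmas. The first is a version of [5, Th. 3] and of the critical point stability theorem of [4], with the displacement η left as a free parameter. This freedom is needed to reach the right exponent.

**Lemma 1.** *Assume that $r_C,r_D\le H$, $\|r_C-r_D\|_\infty\le\epsilon$ with $\epsilon>0$, and $0<\eta\le H$. For every $x$ there is $y\in B(x,\eta)$ such that*
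$$F_D(y)^2\ge F_C(x)^2-12H^2\epsilon/\eta .$$

**Proof.** Let $q=\sum a_ip_i$ be a convex combination of points of $\Gamma_C(x)$. For every $z$,
$$r_C(z)^2\le\sum a_i\|z-p_i\|^2=\|z-q\|^2+\sum a_i\|p_i-q\|^2,$$
with equality at $z=x$. The last sum is at most $F_C(x)^2$, because $q$ minimizes $\sum a_i\|p_i-\cdot\|^2$. Thus
$$r_C(z)^2-\|z-q\|^2\le F_C(x)^2\qquad(q\in\operatorname{conv}\Gamma_C(x),\ z\in\mathbb R^d).\tag{1}$$
The center Θ of the smallest ball containing $\Gamma_C(x)$ is a convex combination of points of $\Gamma_C(x)$ on the boundary of that ball. So (1) is an equality for $q=\Theta$ and $z=x$.

If $\epsilon/\eta>1/8$, the claimed lower bound is negative and we take $y=x$. Otherwise put $e=2H\epsilon\ge\|r_C^2-r_D^2\|_\infty$ and $a=2e/\eta^2$. Let $y$ maximize
$$G(z)=r_D(z)^2-\|z-\Theta\|^2-a\|z-x\|^2 .$$
By (1),
$$F_C(x)^2-e\le G(x)\le G(y)\le F_C(x)^2+e-a\|y-x\|^2,$$
so $\|y-x\|\le\eta$.

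Put $q=\Theta-a(y-x)$. The one-sided derivative of $r_D^2$ at $y$ in the direction $v$ is $2\min_{p\in\Gamma_D(y)}\langle y-p,v\rangle$. That of $G$ is therefore $2\min_{p\in\Gamma_D(y)}\langle q-p,v\rangle$. It is nonpositive for every $v$, so $q\in\operatorname{conv}\Gamma_D(y)$ by separation. Now (1), applied to $D$ at $y$, gives
$$F_D(y)^2\ge r_D(x)^2-\|x-q\|^2\ge r_C(x)^2-e-(\|x-\Theta\|+a\eta)^2\ge F_C(x)^2-e-2Ha\eta-a^2\eta^2 .$$
The three subtracted terms are at most $2$, $8$ and $2$ times $H^2\epsilon/\eta$, respectively. □

From now on, $R=\max r_C$ and $V=\operatorname{vol}B(C,R)$. Let $\mathcal Q_s$ be the family of those closed cubes, in a grid of cubes of diameter $s$, that meet $C$. For $Q\in\mathcal Q_s$ put
$$m_Q=\max_QF_C,$$
and let $x_Q\in Q$ attain this maximum. Covering bounds of order $s^{1-d}$ for filtered medial axes are due to Mérigot [14]. We use the following weighted form.

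**Lemma 2.** *For $0<s\le R$ we have $\sum_{Q\in\mathcal Q_s}m_Q\le cVs^{1-d}$.*

**Proof.** The function
$$u(x)=\tfrac12\big(\|x\|^2-r_C(x)^2\big)=\sup_{p\notin\operatorname{int}C}\big(\langle p,x\rangle-\tfrac12\|p\|^2\big)$$
is convex, and every point of $\Gamma_C(x)$ is a subgradient of $u$ at $x$. Its Laplacian $\Delta u$ is a nonnegative measure. The measure $\Delta(r_C^2)$ is supported in $C$ and has total mass zero, since $r_C^2$ vanishes outside $C$. Hence $\Delta u(B(C,R))=d\,V$.

If $m_Q>0$, then $x_Q\in C$ and there are $p,p'\in\Gamma_C(x_Q)$ with $\|p-p'\|\ge m_Q$. For almost every $t\in(0,s)$, the divergence theorem and the monotonicity of subgradients give
$$\Delta u(B(x_Q,t))=t^{d-1}\int_{S^{d-1}}\langle\nabla u(x_Q+tv),v\rangle\,dv\ge t^{d-1}\int_{S^{d-1}}\max\{\langle p,v\rangle,\langle p',v\rangle\}\,dv .$$
The last integral equals $c\|p-p'\|$. Letting $t\uparrow s$, we get $\Delta u(B(x_Q,s))\ge c\,m_Qs^{d-1}$. These balls lie in $B(C,R)$, and their overlap is bounded in terms of $d$. Summing over $Q$ proves the lemma. □

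We can now state the basic stability result.

**Theorem 1.** *Let $C\subset\mathbb R^d$ be a regular compact set, and let $0<\epsilon\le\eta\le R$. Put $\tau=96R^2\epsilon/\eta$ and*
$$E(\epsilon,\eta)=\{\lambda>0:\ \lambda^2\le2\tau,\ \text{ or }\ |\lambda^2-m_Q^2|\le\tau\text{ for some }Q\in\mathcal Q_{\eta/2}\}.$$
*Then $\omega_C(\lambda,\epsilon)\le\eta$ for every $\lambda>0$ outside $E(\epsilon,\eta)$, and*
$$\int_{E(\epsilon,\eta)}\lambda^2\,d\lambda\le c\,R^2V\,\frac{\epsilon}{\eta^d}.\tag{2}$$

**Proof.** Let $\rho(C,D)\le\epsilon$ and $\lambda\notin E(\epsilon,\eta)$. Lemma 1 applies in both directions with $H=2R$ and displacement $\eta/2$. The loss in $F^2$ is then τ.

Let $y\in M_\lambda(D)$. There is $x\in B(y,\eta/2)$ with $F_C(x)^2\ge\lambda^2-\tau>0$. This point lies in some $Q\in\mathcal Q_{\eta/2}$, and $m_Q^2\ge\lambda^2-\tau$. Since $\lambda\notin E(\epsilon,\eta)$, we must have $m_Q^2>\lambda^2+\tau$. So $x_Q\in M_\lambda(C)$, and $\|y-x_Q\|\le\eta$.

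Conversely, let $x\in M_\lambda(C)$, and take $Q$ containing $x$. Again $m_Q^2>\lambda^2+\tau$. Lemma 1 at $x_Q$ gives a point of $M_\lambda(D)$ within $\eta/2$ of $x_Q$, and hence within η of $x$.

It remains to prove (2). A cube with $m_Q^2>\tau$ contributes at most
$$\frac12\int_{m_Q^2-\tau}^{m_Q^2+\tau}\sqrt t\,dt\le\sqrt2\,\tau\,m_Q .$$
By Lemma 2, these contributions add up to at most $c\tau V\eta^{1-d}$. The rest of $E(\epsilon,\eta)$ lies in $\{\lambda^2\le2\tau\}$. It contributes at most $(2\tau)^{3/2}/3\le c\tau R\le c'\tau V\eta^{1-d}$, because $\epsilon\le\eta\le R$ and $V\ge cR^d$. □

**Remark 1.** If $\tau<\lambda^2$ and $\delta=\tau/\lambda$, Lemma 1 gives $M_\lambda(D)\subset B(M_{\lambda-\delta}(C),\eta)$ and $M_{\lambda+\delta}(C)\subset B(M_\lambda(D),\eta)$. Therefore
$$\omega_C(\lambda,\epsilon)\le\eta+d_H\big(M_{\lambda-\delta}(C),M_{\lambda+\delta}(C)\big).\tag{3}$$
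With $\eta=\sqrt\epsilon$, this recovers [6, Th. 1] in all dimensions and without the density assumption, along the lines of [5]. The continuity assumption is also necessary for $\omega_C(\lambda,\epsilon)\to0$, since $D=(\lambda/\lambda')C$ satisfies $M_\lambda(D)=(\lambda/\lambda')M_{\lambda'}(C)$. By Theorem 1, it can fail only at the countably many values $m_Q$, $Q\in\bigcup_k\mathcal Q_{2^{-k}}$.

We next fix λ and let $\epsilon\to0$. The constants implied by $O(\cdot)$ may depend on $C$ and λ.

**Theorem 2.** *Let $C\subset\mathbb R^d$ be a regular compact set.*

*(a) If a gauge ψ satisfies*
$$\int_0^1\frac{\psi(\eta)}{\eta^{d+1}}\,d\eta<\infty,\tag{4}$$
*then, for almost every $\lambda>0$, we have $\omega_C(\lambda,\psi(\eta))\le\eta$ for all small η. In particular, for almost every λ,*
$$\omega_C(\lambda,\epsilon)=O\big(\epsilon^{1/d}\log^\beta(1/\epsilon)\big)\quad\text{for every }\beta>1/d.\tag{5}$$

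*(b) If $d=2$, then $\omega_C(\lambda,\epsilon)=O(\sqrt\epsilon)$ for almost every $\lambda>0$.*

*(c) For $0<\alpha<1/d$, the set of $\lambda>0$ at which $\omega_C(\lambda,\epsilon)=O(\epsilon^\alpha)$ fails has Hausdorff dimension at most $(d-1)\alpha/(1-\alpha)$.*

**Proof.** (a) By monotonicity, (4) is equivalent to $\sum_k2^{kd}\psi(2^{-k})<\infty$. The sets $E(\psi(2^{-k}),2^{-k-1})$ are thus defined for large $k$. By (2) and the Borel–Cantelli lemma, almost every λ belongs to only finitely many of them. For such λ, large $k$ and $2^{-k-1}\le\eta\le2^{-k}$,
$$\omega_C(\lambda,\psi(\eta))\le\omega_C(\lambda,\psi(2^{-k}))\le2^{-k-1}\le\eta .$$
To obtain (5), take $\psi(\eta)=\eta^d\log^{-d\beta'}(e/\eta)$ for every rational $\beta'>1/d$.

(b) Write $F=F_C$ and $r=r_C$. By Lemma 2, for each $\lambda_0>0$ the set $M_{\lambda_0}(C)$ is covered by $O(1/s)$ squares of diameter $s$. So it has finite one-dimensional Hausdorff measure $\mathcal H^1$. Hence $\nu(A)=\mathcal H^1(F^{-1}(A))$ is a locally finite measure on $(0,\infty)$. By Lebesgue's differentiation theorem,
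$$\nu([\lambda-\delta,\lambda+\delta])=O(\delta)\quad\text{for almost every }\lambda.\tag{6}$$

Call $z$ critical if $F(z)=r(z)>0$, and let $Z$ be the set of values of $r$ at critical points. Since $F\le r$ is upper semicontinuous, $Z$ is closed in $(0,\infty)$. It is also a null set, as is known from [9, 10]. Indeed, $\Theta=z$ at a critical point, so (1) gives $|r(z)^2-r(z')^2|\le\|z-z'\|^2$ for any two critical points. The values of $r^2$ at critical points of $M_{\lambda_0}(C)$ are therefore covered by $O(1/s)$ intervals of length $s^2$.

We use Lieutier's gradient flow [12]; see also [5, 13]. From each $x\in\operatorname{int}C$ there starts a continuous curve $\gamma:[0,\infty)\to\operatorname{int}C$ along which $F$ is nondecreasing and
$$r(\gamma(t))=r(x)+\int_0^t\Big(1-\frac{F(\gamma(t'))^2}{r(\gamma(t'))^2}\Big)dt' .$$
Take $\lambda\notin Z$ satisfying (6), take δ so small that $[\lambda-\delta,\lambda+\delta]\subset(0,\infty)\setminus Z$, and let $x\in M_{\lambda-\delta}(C)$. Since $r$ is bounded, there are times $t_j\to\infty$ such that $F(\gamma(t_j))/r(\gamma(t_j))\to1$ and $\gamma(t_j)$ converges to some $z$. Then $z$ is critical, and $r(z)=\lim F(\gamma(t_j))\ge\lambda-\delta$. By the choice of δ, this forces $r(z)>\lambda+\delta$.

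Thus γ reaches $M_{\lambda+\delta}(C)$. Until it first does so, it stays in $F^{-1}([\lambda-\delta,\lambda+\delta])$. The $\mathcal H^1$-measure of a curve is at least the distance between its endpoints, so
$$d(x,M_{\lambda+\delta}(C))\le\nu([\lambda-\delta,\lambda+\delta])=O(\delta),$$
uniformly in $x$. Now apply (3) with $\eta=\sqrt\epsilon$.

(c) Fix $\lambda_0>0$. For large $k$, only cubes with $m_Q\ge\lambda_0/2$ contribute to $E(2^{-k/\alpha},2^{-k})\cap[\lambda_0,\infty)$. By Lemma 2, this set is covered by $O(2^{k(d-1)})$ intervals of length $O(2^{-k(1-\alpha)/\alpha})$. The set of points lying in infinitely many of these sets therefore has zero $s$-dimensional Hausdorff measure for every $s>(d-1)\alpha/(1-\alpha)$. At any other $\lambda\ge\lambda_0$ we have $\omega_C(\lambda,2^{-k/\alpha})\le2^{-k}$ eventually, and hence $\omega_C(\lambda,\epsilon)=O(\epsilon^\alpha)$. □

### 2.2. Optimality of the bounds

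The proof of Theorem 1 allows each of about $\eta^{1-d}$ cubes to spoil an interval of values of λ of length about $\epsilon/\eta$. We construct a set for which this happens at every scale, with evenly spaced intervals. Its λ-medial axis loses a piece of size about $2^{-k}$ each time that $\lambda^2$ crosses one of $2^{k(d-1)}$ equally spaced values.

Until Theorem 3, assume that $d\ge3$, and put $\ell=d-2$ and $N=2^{d-1}\ge4$.

*A family of measures.*

Start from the cube $P_0=[-1,1]^\ell$, of level 0. Cubes of level $k$ will have side $a_k=2^{-k}(1+\frac1{k+1})$. Divide each such cube $P$ into $2^\ell$ cubes of side $a_k/2$. The *children* of $P$ are the cubes of side $a_{k+1}$ concentric with these.

For each child $P'$ choose a smooth function $\chi_{P'}:\mathbb R^\ell\to[0,1]$ which equals 1 on $P'$ and has compact support in the interior of the corresponding cube of side $a_k/2$. Put $\chi_{P_0}\equiv1$. Since $a_k/2-a_{k+1}=2^{-k-1}/((k+1)(k+2))$, we can arrange that
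$$\|\chi_P\|_{C^2}\le c\,4^k(k+1)^4\quad\text{for }P\text{ of level }k.\tag{7}$$
The functions of a given level have disjoint supports. Let $\theta_P$ be the center of $P$, and define
$$\gamma_P=\chi_P-\sum_{P'\text{ child of }P}\chi_{P'} .$$
Then $0\le\gamma_P\le1$, and $\gamma_P=1$ near $\theta_P$.

The intervals of level $k$ are $I=[jN^{-k},(j+1)N^{-k}]$, for $0\le j<N^k$. Let $t_I$ be the midpoint of $I$. We label each interval with a cube $P(I)$ of the same level, starting from $P([0,1])=P_0$. The $N$ subintervals of $I$ of the next level form $2^\ell$ pairs, each symmetric about $t_I$. We assign these pairs bijectively to the children of $P(I)$.

For $\theta\in\mathbb R^\ell$, and with $\delta_t$ the unit mass at $t$, put
$$\mu_k^\theta=\sum_{j<k}\ \sum_{I\text{ of level }j}2^{-j}\gamma_{P(I)}(\theta)\,\delta_{t_I}+\sum_{I\text{ of level }k}2^{-k}\chi_{P(I)}(\theta)\,\delta_{t_I}.\tag{8}$$
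Thus $\mu_0^\theta=\delta_{1/2}$. To pass from $\mu_k^\theta$ to $\mu_{k+1}^\theta$, we move mass $2^{-k-1}\chi_{P(J)}(\theta)$ from $t_I$ to $t_J$, for every $I$ of level $k$ and every $J\subset I$ of level $k+1$. All these measures are probabilities, and step $k$ moves mass by less than $N^{-k}$. So they converge weakly to a probability measure $\mu^\theta$ on $[0,1]$. Define
$$U(t,\theta)=\int(t-t')_+\,d\mu^\theta(t'),\qquad t\in\mathbb R .$$

**Lemma 3.** *We have $\|U(t,\cdot)-(t-\frac12)_+\|_{C^2}\le c$ for every $t$. Moreover, for each $I$ of level $k$, with $P=P(I)$, there is $m_I\in[0,1-2^{-k}]$ such that:*

*(i) $\mu^\theta(\{t_I\})\ge2^{-k}\gamma_P(\theta)$ for every θ;*

*(ii) $\mu^\theta((-\infty,t_I])\ge m_I+2^{-k-1}$ for every $\theta\in P$;*

*(iii) near $\theta_P$, the measure $\mu^\theta$ does not depend on θ, and it gives masses $m_I$, $2^{-k}$ and $0$ to $(-\infty,t_I)$, $\{t_I\}$ and $(t_I,t_I+N^{-k})$, respectively.*

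**Proof.** Define $U_k$ in the same way from $\mu_k^\theta$. A symmetric pair $J,J'\subset I$ contributes
$$2^{-k-1}\chi_{P(J)}(\theta)\,\big(|t_J-t_I|-|t-t_I|\big)_+$$
to $U_{k+1}-U_k$. This vanishes for $t$ outside the interior of $I$. By (7),
$$\|U_{k+1}(t,\cdot)-U_k(t,\cdot)\|_{C^2}\le c\,2^{-k}N^{-k}4^k(k+1)^4\le c\,2^{-k}(k+1)^4,\tag{9}$$
which is summable. Statement (i) follows from (8) and the portmanteau theorem for closed sets.

For $\theta\in P$, formula (8) reduces to $\mu_k^\theta=2^{-k}\sum_{J:P(J)=P}\delta_{t_J}$, which does not depend on θ. Let $m_I$ be the mass it gives to $(-\infty,t_I)$. By symmetry, step $k$ moves at most half of the atom at $t_I$ to the right. No mass crosses $t_I$ at later steps, because $t_I$ is an endpoint of intervals of every higher level. Passing to the limit gives (ii).

Finally, all cutoff functions of level greater than $k$ vanish on a common neighborhood of $\theta_P$. There $\mu^\theta=\mu_k^\theta$, which gives (iii). □

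*The extremal set.*

Put
$$\sigma(t,\theta)=\tfrac12\|\theta\|^2+t-\kappa U(t,\theta).$$
We also need perturbed versions of σ. Given $I$ of level $k$ and $0<w\le N^{-k}$, let $\tilde\mu^\theta$ be obtained from $\mu^\theta$ by moving mass $2^{-k}\gamma_{P(I)}(\theta)$ from $t_I$ to $t_I+w$. It is a probability measure by Lemma 3(i). The corresponding function is
$$\tilde\sigma(t,\theta)=\sigma(t,\theta)+\kappa2^{-k}\gamma_{P(I)}(\theta)\big[(t-t_I)_+-(t-t_I-w)_+\big].\tag{10}$$
As in (9), the added term has $C^2$ norm in θ at most $c\kappa$. So we can fix $\kappa\in(0,1/2]$, depending only on $d$, such that σ and all the functions $\tilde\sigma$ are convex in θ. They are concave in $t$, with slopes in $[1/2,1]$, and they equal $\|\theta\|^2/2$ at $t=0$.

Write $e(\theta)=(1,\theta)\in\mathbb R^{d-1}$. For $q\in\mathbb R^{d-1}$ define
$$g(q)=\sup_\theta\ \sigma(\cdot,\theta)^{-1}\big(\langle e(\theta),q\rangle\big),\qquad h=1+\max\{g,0\},\qquad f=\sqrt h .$$
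The inverse of an increasing concave bijection of $\mathbb R$ is convex, so $g$ and $h$ are convex. We have $\langle e(\theta),q\rangle\le\frac12\|\theta\|^2+\|q\|+\frac12\|q\|^2$, and $\sigma(t,\theta)\ge\frac12\|\theta\|^2+\frac t2$ for $t\ge0$. Hence
$$1\le f(q)\le1+\|q\|.\tag{11}$$
We also define
$$q(t,\theta)=\big(\sigma(t,\theta)-\langle\theta,\nabla_\theta\sigma(t,\theta)\rangle,\ \nabla_\theta\sigma(t,\theta)\big).$$
The objects built in the same way from $\tilde\sigma$ carry a tilde, and (11) holds for $\tilde f$ too. The extremal set is
$$C^*=\{(q,z)\in\mathbb R^{d-1}\times\mathbb R:\ \|q\|\le6d+4,\ |z|\le f(q)\}.$$

Let $\pi(x)$ be the unique minimizer of $q\mapsto\|q-x\|^2+h(q)$. It is characterized by $2(x-\pi(x))\in\partial h(\pi(x))$, where $\partial h$ is the subdifferential. By the monotonicity of $\partial h$, the map $x\mapsto x-\pi(x)$ is 1-Lipschitz.

**Lemma 4.** *(i) If $\|x\|\le3d+1$, then $F_{C^*}(x,0)=f(\pi(x))$, and $F_{C^*}(x,z)=0$ for $0<|z|<1$.*

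*(ii) Let $s,t>0$, and consider the condition*
$$\mu^\theta((-\infty,t))\le\frac{1-1/s}{\kappa}\le\mu^\theta((-\infty,t]).\tag{12}$$
*We have $h(q(t,\theta))=1+t$, and (12) implies $se(\theta)\in\partial h(q(t,\theta))$. Conversely, if some $q$ satisfies $h(q)=1+t$ and $se(\theta)\in\partial h(q)$, then (12) holds. The same statements hold with tildes.*

**Proof.** (i) By (11), the point $(x,z)$ is closer to the graphs of $\pm f$ than to the lateral boundary of $C^*$. For $z=0$, its nearest boundary points are thus exactly $(\pi(x),\pm f(\pi(x)))$. For $0<z<1$, they have the form $(q,f(q))$, where $q$ minimizes $\|q-x\|^2+(\sqrt{h(q)}-z)^2$. The function $y\mapsto(\sqrt y-z)^2$ is convex and increasing on $[1,\infty)$. So the function being minimized is strictly convex, and the nearest point is unique. The case $z<0$ is symmetric.

(ii) By convexity in θ, we have $\langle e(\theta'),q(t,\theta)\rangle\le\sigma(t,\theta')$ for all $\theta'$, with equality at $\theta'=\theta$. Hence $g(q(t,\theta))=t$ for every real $t$. Also, $\partial h=\partial g$ wherever $g>0$.

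The left and right derivatives of $\sigma(\cdot,\theta)$ at $t$ are $1-\kappa\mu^\theta((-\infty,t))$ and $1-\kappa\mu^\theta((-\infty,t])$. So (12) says exactly that $t$ maximizes the concave function $t'\mapsto s\sigma(t',\theta)-t'$. If this holds, then for every $q$,
$$s\langle e(\theta),q\rangle-g(q)\le s\sigma(g(q),\theta)-g(q)\le s\sigma(t,\theta)-t,$$
with equality at $q=q(t,\theta)$. This is the required subgradient inequality. Conversely, if $g(q)=t$ and $se(\theta)\in\partial g(q)$, then for every $t'$,
$$t'=g(q(t',\theta))\ge t+s\langle e(\theta),q(t',\theta)-q\rangle\ge t+s\big(\sigma(t',\theta)-\sigma(t,\theta)\big).$$
So $t$ is a maximizer. □

**Proposition 1.** *There are $b\in(0,1/4)$ and $k_0$, depending only on $d$, with the following property. Let $I$ have level $k\ge k_0$, let $0<w\le N^{-k}$, and put $\lambda=\sqrt{1+t_I+w}$ and $\epsilon=2^{-k}w$. Then there is a regular compact set $D\subset C^*$ such that*
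$$\rho(C^*,D)\le\epsilon,\qquad\operatorname{vol}(C^*\setminus D)\le c\,\epsilon^d,\qquad d_H(M_\lambda(C^*),M_\lambda(D))>b\,2^{-k}.$$

**Proof.** Let $P=P(I)$. Define $s\in[1,2]$ by $(1-1/s)/\kappa=m_I+2^{-k-2}$, and put
$$x_I=q(t_I,\theta_P)+\tfrac s2e(\theta_P),\qquad\tilde q=\tilde q(t_I+w,\theta_P),\qquad\tilde x=\tilde q+\tfrac s2e(\theta_P).$$
By Lemma 3(iii), condition (12) holds for μ at $(t_I,\theta_P)$, and for $\tilde\mu$ at $(t_I+w,\theta_P)$. Lemma 4(ii) then gives
$$\pi(x_I)=q(t_I,\theta_P),\qquad\tilde\pi(\tilde x)=\tilde q,\qquad\tilde f(\tilde q)=\lambda .$$
Lemma 3(iii) also gives $\nabla_\theta\sigma=\nabla_\theta\tilde\sigma=\theta_P$ at $\theta=\theta_P$. It follows that $x_I$, $\tilde q$ and $\tilde x$ have norm at most $3d$. Since $\tilde\sigma(t_I,\cdot)=\sigma(t_I,\cdot)$, it also follows that
$$\|\tilde x-x_I\|=\tilde\sigma(t_I+w,\theta_P)-\sigma(t_I,\theta_P)\le w\le4^{-k}.\tag{13}$$

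We first show that $M_\lambda(C^*)$ does not meet $B((x_I,0),2b2^{-k})$. Let $\|x-x_I\|\le2b2^{-k}$. The vector $2(x-\pi(x))$ is within $4b2^{-k}$ of $se(\theta_P)$, and $P$ contains $B(\theta_P,2^{-k-1})$. So, if $b$ is small enough in terms of $d$, this vector has the form $s'e(\theta)$ with
$$s'>0,\qquad\theta\in P,\qquad(1-1/s')/\kappa<m_I+2^{-k-1}.$$
Suppose that $h(\pi(x))=1+t$ with $t>t_I$. Lemmas 4(ii) and 3(ii) would give
$$(1-1/s')/\kappa\ge\mu^\theta((-\infty,t))\ge\mu^\theta((-\infty,t_I])\ge m_I+2^{-k-1},$$
a contradiction. Hence $h(\pi(x))\le1+t_I<\lambda^2$, and the claim follows from Lemma 4(i). If $2^{-k_0}\le b$, then (13) yields
$$d\big((\tilde x,0),M_\lambda(C^*)\big)>b\,2^{-k}.\tag{14}$$

We now construct $D$ so that $(\tilde x,0)\in M_\lambda(D)$. By (10), $0\le\tilde\sigma-\sigma\le\kappa\epsilon$. The slopes in $t$ are at least $1/2$, so $0\le g-\tilde g\le\epsilon$, and hence $0\le f-\tilde f\le\epsilon/2$. By (11) and the convexity of $h$ and $\tilde h$, the functions $f$ and $\tilde f$ are $L$-Lipschitz on $\{\|q\|\le6d+4\}$, with $L$ depending only on $d$. Define $D$ in the same way as $C^*$, with $f$ replaced by
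$$f_D(q)=\min\{f(q),\ \lambda+(L+1)\|q-\tilde q\|\}.$$
Then $\tilde f\le f_D\le f$. Vertical rescaling maps $C^*$ onto $D$ and $\partial C^*$ onto $\partial D$, and moves their points by at most $\epsilon/2$. So $\rho(C^*,D)\le\epsilon$. Moreover, $f_D(q)<f(q)$ only if $\|q-\tilde q\|<\epsilon/2$, which gives the volume bound. Finally,
$$\|q-\tilde x\|^2+f_D(q)^2\ge\|q-\tilde x\|^2+\tilde h(q)\ge\|\tilde q-\tilde x\|^2+\lambda^2,$$
with equality at $q=\tilde q$. The lateral boundary is again farther away. Thus $(\tilde q,\pm\lambda)\in\Gamma_D(\tilde x,0)$, and $(\tilde x,0)\in M_\lambda(D)$. Together with (14), this proves the proposition. □

**Theorem 3.** *For every $d\ge2$ there are a regular compact set $C^*\subset\mathbb R^d$, bi-Lipschitz equivalent to a ball, and an open interval $\Lambda\subset(0,\infty)$ with the following property.*

*(a) For every $\lambda\in\Lambda$, we have $\omega_{C^*}(\lambda,\epsilon)\ge c\,\epsilon^{1/d}$ for all small ε.*

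*If $d\ge3$, the same set also satisfies the following.*

*(b) For all small η and every $\epsilon>0$, the inequality $\omega_{C^*}(\lambda,\epsilon)>\eta$ holds on a subset of Λ of length at least $c\min\{1,\epsilon/\eta^d\}$.*

*(c) If a gauge ψ does not satisfy (4), then for almost every $\lambda\in\Lambda$ there are arbitrarily small η with $\omega_{C^*}(\lambda,\psi(\eta))>\eta$.*

*(d) For every $0<\alpha<1/d$, the exceptional set in Theorem 2(c) has dimension exactly $(d-1)\alpha/(1-\alpha)$.*

**Proof.** First let $d=2$. Take $C^*=[0,2]^2$ and $\Lambda=(1/4,1/2)$. The medial axis lies on the diagonals, where $F_{C^*}=r_{C^*}/\sqrt2$ except at the center. So $M_\lambda(C^*)\subset\{r_{C^*}\ge\sqrt2\lambda\}$ for $\lambda\in\Lambda$. Put
$$\varphi=\sqrt\epsilon,\qquad a=\frac{\lambda}{\sin(\pi/4+\varphi/2)},\qquad x=(a,a),\qquad p=(a+a\sin\varphi,\ a-a\cos\varphi),$$
and let $D=C^*\setminus\{y:y_2<p_2-|y_1-p_1|\}$. Then $\rho(C^*,D)\le2p_2\le\epsilon$ and $\operatorname{vol}(C^*\setminus D)\le\epsilon^2$.

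For small ε, the removed triangle lies below the tangent to $B(x,a)$ at $p$. So this disc is contained in $D$. It touches $\partial D$ at $p$ and at $(0,a)$, which are $2\lambda$ apart. Therefore $x\in M_\lambda(D)$, while $d(x,M_\lambda(C^*))\ge\sqrt2\lambda-a\ge c\sqrt\epsilon$.

Now let $d\ge3$. Take the set $C^*$ constructed above and $\Lambda=(1,\sqrt2)$. Write $\lambda=\sqrt{1+t}$ with $t\in(0,1)$; this change of variable is bi-Lipschitz.

(a) Choose $k$ with $2^{-kd}\le\epsilon<2^{-(k-1)d}$. For small ε there is $I$ of level $k$ with $0<t-t_I\le N^{-k}$. Since $2^{-k}N^{-k}=2^{-kd}$, Proposition 1 gives $\omega_{C^*}(\lambda,\epsilon)>b2^{-k}\ge\frac b2\epsilon^{1/d}$.

For the remaining parts, given $0<p\le1/2$, put
$$G_k(p)=\bigcup_{I\text{ of level }k}(t_I,\ t_I+pN^{-k}).$$
This subset of $(0,1)$ has length $p$. By Proposition 1,
$$\omega_{C^*}(\lambda,p2^{-kd})>b2^{-k}\qquad(t\in G_k(p),\ k\ge k_0).\tag{15}$$

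(b) Apply (15) with $b2^{-k-1}<\eta\le b2^{-k}$ and $p=\min\{1/2,2^{kd}\epsilon\}$.

(c) Put $p_k=\min\{1/2,2^{kd}\psi(b2^{-k})\}$, so that $\sum p_k=\infty$. By (15), it suffices to show that almost every $t$ lies in infinitely many of the sets $G_k=G_k(p_k)$. This is a classical fact about expansions in base $N$ [15], and we recall the argument.

For $j<k$, each of the $N^j$ components of $G_j$ meets at most $p_jN^{k-j}+2$ intervals of level $k$. So $G_j\cap G_k$ has length at most $p_jp_k+2p_kN^{j-k}$. Under the uniform law on $(0,1)$, the sum $S_n=\sum_{k\le n}\mathbf 1_{G_k}$ therefore satisfies $\operatorname{Var}S_n\le3\,\mathbb ES_n$. Since $\mathbb ES_n\to\infty$ and $S_n$ is nondecreasing, Chebyshev's inequality gives $S_n\to\infty$ almost everywhere.

(d) We use the mass transference principle of Beresnevich and Velani [3, Th. 2], in the following form. Let $0<s<1$, and let $B(x_i,r_i)$ be intervals with $r_i\to0$. If $\limsup B(x_i,r_i^s)$ has full Lebesgue measure in $\mathbb R$, then $\limsup B(x_i,r_i)$ has Hausdorff dimension at least $s$.

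Take $0<\alpha'<\alpha$, $s=(d-1)\alpha'/(1-\alpha')$ and $p_k=2^{kd-k/\alpha'}$ for large $k$. The components of $G_k(p_k)$ and their integer translates have centers spaced $N^{-k}$ apart. Their common radius $r_k$ satisfies $r_k^s=2^{-s}N^{-k}>N^{-k}/2$. So the enlarged intervals cover $\mathbb R$ for each $k$, and $\limsup G_k(p_k)$ has dimension at least $s$.

For $t$ in this set, (15) gives $\omega_{C^*}(\lambda,2^{-k/\alpha'})>b2^{-k}$ for infinitely many $k$. This excludes the bound $O(\epsilon^\alpha)$. Let $\alpha'\uparrow\alpha$ and use Theorem 2(c). □

**Remark 2.** For $d\ge3$, Theorems 2(a) and 3(c) show that a gauge works for every set and almost every λ *if and only if* it satisfies (4). The gauge $\eta^d/[\log(e/\eta)\log\log(e^e/\eta)]$ shows that (5) fails for $\beta=1/d$. By Theorem 2(b), the plane is thus the only case in which no logarithm is needed.

### 2.3. Rates of estimation

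The exceptional values of λ in Theorem 2 depend only on $C$. So any almost sure rate for $\rho(C_n,C)$, with $C_n$ a regular compact estimator, gives a rate for $M_\lambda(C_n)$ outside a non-random null set of values of λ.

We illustrate this with the Devroye–Wise estimator [8]. For $0<a<1$, let $\mathcal C_a$ be the class of regular compact sets $C$ with the following property: for every $p\in\partial C$ and $0<t\le a$, the ball $B(p,t)$ contains a ball of radius $at$ included in $C$, and another one disjoint from $C$. This is a two-sided thickness condition of the kind used in [7].

**Corollary 1.** *Let $X_1,X_2,\dots$ be independent and uniform on $C\in\mathcal C_a$. Let $C_n=\bigcup_{i\le n}B(X_i,\epsilon_n)$, where $\epsilon_n=K(\log n/n)^{1/d}$ and $K$ is large enough in terms of $d$, $a$ and $\operatorname{vol}C$. For almost every $\lambda>0$, almost surely,*
$$d_H(M_\lambda(C_n),M_\lambda(C))=\begin{cases}O\big((\log n/n)^{1/4}\big),&d=2,\\ O\big(n^{-1/d^2}\log^\beta n\big)\ \text{ for every }\beta>(d+1)/d^2,&d\ge3.\end{cases}$$

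**Proof.** We bound $\rho(C_n,C)$ by the usual covering argument; see [7]. Cover $C$ by $O(n)$ balls of radius $\epsilon_n/2$ centered in $C$. For large $n$, each of them contains a ball of radius $a\epsilon_n/4$ included in $C$. For large $K$, each is therefore missed by the sample with probability at most $n^{-3}$. So $C\subset C_n\subset B(C,\epsilon_n)$ with probability $1-O(n^{-2})$.

On this event, $\partial C_n\subset B(\partial C,\epsilon_n)$. Also, for $p\in\partial C$, the ball $B(p,2\epsilon_n/a)$ contains both $p\in C_n$ and a point outside $C_n$, so it meets $\partial C_n$. Hence $\rho(C_n,C)\le3\epsilon_n/a$. The result follows from the Borel–Cantelli lemma and Theorem 2. □

The next result shows that the power $n^{-1/d^2}$ is optimal at $C^*$ in the local minimax sense.

**Corollary 2.** *Let $C^*$ and Λ be as in Theorem 3. There is $a>0$ such that $C^*\in\mathcal C_a$ and, for every $\lambda\in\Lambda$ and large $n$, there are sets $D_n\in\mathcal C_a$ with $\rho(C^*,D_n)\le n^{-1/d}$ and the following property. Every estimator $\widehat M_n$, based on $n$ independent uniform observations from $S$, satisfies*
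$$\liminf_{n\to\infty}\ \max_{S\in\{C^*,D_n\}}\mathbb P_S\big(d_H(\widehat M_n,M_\lambda(S))\ge c\,n^{-1/d^2}\big)>0 .$$
*For almost every $\lambda\in\Lambda$, the estimator of Corollary 1 attains the rate stated there, in probability, under both $S=C^*$ and $S=D_n$.*

**Proof.** Let $D_n\subset C^*$ be the set used for Theorem 3(a) with $\epsilon=n^{-1/d}$. These sets and $C^*$ are images of a fixed cylinder under uniformly bi-Lipschitz homeomorphisms of $\mathbb R^d$. So they belong to a common class $\mathcal C_a$. By construction,
$$d_H(M_\lambda(C^*),M_\lambda(D_n))\ge2c\,n^{-1/d^2},\qquad\operatorname{vol}(C^*\setminus D_n)=O(1/n).$$
For every event $A$ and large $n$,
$$\mathbb P_{C^*}(A)\ge(\operatorname{vol}D_n/\operatorname{vol}C^*)^n\,\mathbb P_{D_n}(A)\ge c'\,\mathbb P_{D_n}(A).$$
Take $A=\{d_H(\widehat M_n,M_\lambda(D_n))<cn^{-1/d^2}\}$. Either $\mathbb P_{D_n}(A^c)\ge1/2$, or $\mathbb P_{C^*}(A)\ge c'/2$. On $A$, the error for $C^*$ is at least $cn^{-1/d^2}$. This proves the lower bound.

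The covering argument of Corollary 1 applies uniformly to the sets $D_n$. Under either law, $\rho(C_n,C^*)\le4\epsilon_n/a$ with probability tending to one. By the triangle inequality, the error is then at most $2\omega_{C^*}(\lambda,4\epsilon_n/a)$, and Theorem 2 applies. □

## 3. Computational aspects: certifying a value of λ

A statement about almost every λ says nothing about a value fixed in advance. However, ρ is symmetric, so Theorem 1 can be applied to the observed set $C_n$, with the unknown $C$ playing the role of the perturbation. The exceptional set is then determined by the data.

**Algorithm 1.** Certify λ, given an input accuracy ε and a target accuracy η.

1. Compute the inradius $R$ of $C_n$, and check that $\epsilon\le\eta\le R$. Put $\tau=96R^2\epsilon/\eta$.
2. For each cube $Q$ meeting $C_n$, in a grid of cubes of diameter $\eta/2$, compute $m_Q=\max_QF_{C_n}$.
3. Accept λ if $\lambda^2>2\tau$ and $|\lambda^2-m_Q^2|>\tau$ for every $Q$.

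Whenever $\rho(C_n,C)\le\epsilon$, Theorem 1 gives $d_H(M_\lambda(C_n),M_\lambda(C))\le\eta$ simultaneously for all accepted values. Thus λ may be chosen after seeing the data. The size of the rejected set is bounded by (2), applied to $C_n$. In the plane, the medial axis needed in Step 2 can be obtained, for the Devroye–Wise and $r$-convex hull estimators, by the algorithms described in [6, Section 3].
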